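\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mrba}{\textsc{MRBA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}

\begin{document}
\title{Running Buffers for Arbitrary Convex Objects on a Square Table:\\ Tight Bounds and a Clearance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a crowded table is rearranged one object at a time, some objects may have to wait in an external buffer. We determine how much buffer is needed in the worst case for labeled convex objects, assuming that objects may be rotated and put down on the table any number of times. For a square table of area $S$ and objects of diameter at most one, the largest total area that must be held at once is $\Theta(S/\log^2 S)$. The upper bound places no restriction on the number, relative sizes, aspect ratios or density of the objects. It rests on a structure lemma that groups arbitrarily thin convex objects, slightly shrunk, into boundedly many trapezoids. The lower bound comes from a jigsaw puzzle of convex polygons with two solutions. For ellipses and convex polygons with at most $q$ vertices, the upper bound improves to $O(S^{1-c/q})$ with $c>0$, whereas polygons with a hole can require $\Omega(S)$. As an application, we show that on a large square table every convex instance is solvable with no external buffer if its start and goal stay feasible when each object is enlarged by a factor $1+C/\log^2 S$. This clearance is optimal up to the constant $C$.
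\end{abstract}

\section{Introduction}\label{sec:intro}

Restocking a shelf, sorting a pallet and tidying a workbench all run into the same difficulty: the place where an item should go is taken, and something has to be put aside. For a robot that lifts one object at a time, Gao, Feng, Huang and Yu \cite{GFHY} measured this difficulty by the \emph{running buffer}, the largest number of objects that are put aside at the same moment. They proved a tight worst-case bound of $\Theta(\sqrt n)$ for $n$ identical unlabeled cylinders, showed that $n$ thin cuboids can need $n-1$ buffers, and closed with a question about objects of different sizes. Their bounds concern plans that park objects only off the table. Planners that park objects on the table and handle mixed shapes perform well in experiments \cite{GFHY,TRLB,Hetero}, but come with no guarantee on the space they need.

This leaves a basic design question open. Given a table, how much side space guarantees that \emph{every} rearrangement task on it can be solved? Room for all the objects is certainly enough. It is not obvious that one can do much better. The objects may tile the table in two unrelated ways, and the hole left by one object may fit no other.

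We show that convexity alone makes a vanishing fraction of the table area enough, and we determine this fraction. Throughout, the table is a square of area $S$, the objects are labeled and have diameter at most $1$, and an object may be rotated and put down on the table repeatedly. Since sizes differ, we measure the buffer by area. We write \mrba{} for the minimum running buffer area of an instance. The contributions are as follows.

\begin{itemize}
\item We prove that every instance with convex objects has $\mrba=O(S/\log^2S)$, attained by a plan of polynomial length (Theorem~\ref{t:upper}). The objects may be pairwise different, arbitrarily small and arbitrarily thin, and they may cover the whole table. For ellipses and convex polygons with at most $q$ vertices, which include the footprints of all upright cylinders and cuboids, the bound is $O(S^{1-c/q})$ for an absolute constant $c>0$.
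\item We construct instances with convex polygons that have $\mrba=\Omega(S/\log^2S)$ (Theorem~\ref{t:lower}). The worst case over convex objects is therefore $\Theta(S/\log^2S)$. Convexity cannot simply be dropped, as polygons with a hole can force $\mrba=\Omega(S)$ (Proposition~\ref{p:hole}).
\item For in-place rearrangement of convex objects on large square tables, we find the relative clearance that guarantees feasibility. Clearance $C/\log^2S$ in the start and the goal always suffices, and clearance $c/\log^2S$ does not (Theorem~\ref{t:inplace}).
\item On the structural side, we show that after a slight shrinking, all but a small area of any convex packing in a trapezoid splits into a bounded number of single objects and small trapezoids (Lemma~\ref{l:bundle}). This is what makes the upper bound independent of the sizes and the number of the objects.
\end{itemize}

The exponent $2$ has a short explanation. At relative precision $\eps$ there are $\exp(\Theta(\eps^{-1/2}))$ convex shapes of a given length and width. Objects begin to serve as substitutes for one another when the table holds many more objects than there are shapes, which happens at $\eps\approx1/\log^2S$. The lower bound shows that a packing can make use of this many shapes. All results are asymptotic, and our constants are large.

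\textbf{Paper organization}. Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:prelim} states the problem and the known tools. Sec.~\ref{sec:structure} proves the structure lemma, and Sec.~\ref{sec:bounds} the lower and upper bounds. Sec.~\ref{sec:inplace} treats in-place rearrangement, and Sec.~\ref{sec:concl} lists open problems. Four shorter proofs are in the appendix.

\section{Related Work}\label{sec:related}

Bereg and Dumitrescu \cite{BD} bounded the number of lifting moves needed to rearrange discs in the plane, and Han et al.\ \cite{Han} related the number of grasps in tabletop rearrangement to feedback vertex sets. Running buffers are due to Gao, Feng and Yu; see \cite{GFHY}. Rearrangement with buffers inside a bounded workspace was studied in \cite{TRLB}, and weighted running buffers for heterogeneous objects were used as a planning objective in \cite{Hetero}. Our model combines these two features. Halperin et al.\ \cite{Halperin} minimize the space used by translating discs. In one dimension, Kam et al.\ \cite{Kam} give conditions under which one bin packing can be turned into another. We know of no earlier $o(S)$ upper bound for general convex objects, and of no comparable lower bound for plans that may park objects anywhere on the table.

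Our upper bound borrows from approximation algorithms for packing. Discarding a light range of medium sizes and grouping thin items into containers are standard for rectangles; see \cite{KR} for the latter. Merino and Wiese \cite{MW} round convex polygons to few shapes under resource augmentation, with a number of shapes that grows with the number of polygons. Hierarchies of square containers are used for objects of widely different sizes, recently in \cite{SDM}. Our structure lemma handles thin objects in all directions at once. It selects a scale by an entropy increment argument, as in proofs of regularity lemmas \cite{Tao}. The use of the Steinitz lemma to keep an inventory small is classical in scheduling \cite{Sev}. Two further ideas appear in simpler form in \cite{GFHY}: ordering subproblems by their surplus of goal poses, and solving an unlabeled problem before correcting the labels.

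For the lower bound, we encode edge colors in the shapes of pieces, as is usual for jigsaw puzzles \cite{DD}. Abrahamsen, Miltzow and Seiferth \cite{AMS} force convex pieces into prescribed positions in packings with very little empty space. In our setting a constant fraction of the local contacts may be wrong, so we combine a local argument with random codes and an expander.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rearrangement with Internal and External Buffers}

The workspace is $\W=[0,L]^2$, with area $S=L^2\ge2$. There are $n$ labeled objects, identified with their footprints, each of diameter at most $1$. Except in Proposition~\ref{p:hole}, they are \emph{convex bodies}, that is, compact convex sets with nonempty interior. An \emph{arrangement} gives each object a pose in $SE(2)$. It is \emph{feasible} if the objects lie in $\W$ and have disjoint interiors.

A \emph{pick-n-place} takes one object from the table or the external buffer, and puts it in the buffer or at any collision-free pose in $\W$. A \emph{plan} is a finite sequence of pick-n-places. Every plan can be run backwards. The \emph{load} at a given moment is the total area of the objects in the buffer.

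\begin{problem}[Running Buffer Area Minimization]
Given feasible arrangements $\A_1$ and $\A_2$ of the same objects, find a plan from $\A_1$ to $\A_2$ whose maximum load is smallest. This smallest value is the \mrba{} of the instance.
\end{problem}

Thus $\mrba=0$ means that the instance can be solved in place. We write $|K|$ for the area of $K$, and $\lambda\cdot K$ for $K$ scaled by $\lambda$ about its centroid. An arrangement has \emph{clearance} $\eps$ if it stays feasible when every object $K$ is replaced by $(1+\eps)\cdot K$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Known Tools}

\begin{itemize}
\item[(F1)] If a planar convex body $K$ has centroid $g$ and $x\in K$, then $g-(x-g)/2\in K$ \cite{BF}. Hence an affine function $\varphi\ge0$ on $K$ has $\max_K\varphi\le3\varphi(g)$, and for $0<\eta<1$,
\begin{equation}\label{e:shrink}
\min_{(1-\eta)\cdot K}\varphi\ \ge\ \eta\,\varphi(g)\ \ge\ \frac\eta3\max_K\varphi .
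\end{equation}
\item[(F2)] Finitely many planar convex sets with disjoint interiors can be ordered so that $K$ precedes $K'$ whenever some vertical line meets the interior of $K$ below the interior of $K'$ \cite{GY}.
\item[(F3)] The convex bodies in the unit disc can be split into $\exp(O(\eta^{-1/2}))$ classes of Hausdorff diameter at most $\eta$ \cite{Bron}.
\item[(F4)] Vectors of norm at most $1$ with sum zero in a $d$-dimensional normed space can be ordered so that every partial sum has norm at most $d$ (the Steinitz lemma \cite{GS}).
\item[(F5)] Let $\Gamma=\mathrm{PSL}_2(\mathbb F_p)$ for a prime $p\ge5$, and let $a=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $u=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. By Selberg's theorem, the Cayley graphs with these generators are expanders \cite[Sec.~4.4]{Lub}. In particular, there is an absolute $\gamma>0$ such that $|Xa\setminus X|+|Xu\setminus X|\ge\gamma|\Gamma|$ whenever $X$ contains exactly half of $\Gamma$.
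\end{itemize}

A \emph{size class} consists of all convex bodies with diameter in $(2^{-i-1},2^{-i}]$ and area in $(2^{-j-1},2^{-j}]$, for fixed integers $i,j$. Its \emph{weight} is $2^{-j}$. The following consequence of (F3) is proved in the appendix.

\begin{lemma}\label{l:types}
For $0<\eta\le1/2$, every size class can be split into $\exp(O(\eta^{-1/2}))$ sets, called \emph{$\eta$-types}, such that $K'$ contains a rotated and translated copy of $(1-\eta)\cdot K$ whenever $K$ and $K'$ have the same type. For ellipses and polygons with at most $q\ge3$ vertices, $\eta^{-O(q)}$ types suffice.
\end{lemma}

\section{Structural Analysis of Convex Packings}\label{sec:structure}

Lemma~\ref{l:types} makes objects interchangeable, but an instance may contain any number of size classes. To cope with this we need a hierarchy in which every container holds a bounded number of things. Square containers do not work, since a fine grid cuts all the long thin objects. We use \emph{boxes}: trapezoids with two vertical sides, one of which may be a single point.

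\begin{lemma}[Bundling]\label{l:bundle}
There is $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, and let $\mathcal K$ be a finite family of convex bodies with disjoint interiors in a box $P$. Then $P$ contains a family of \emph{parts} with disjoint interiors such that
\begin{itemize}
\item[(a)] each part is either $(1-\eta)\cdot K$ for some $K\in\mathcal K$, or a box of area at most $\eta|P|$;
\item[(b)] each part has area at least $\exp(-\eta^{-10})|P|$;
\item[(c)] the bodies $K\in\mathcal K$ for which $(1-\eta)\cdot K$ lies in no part have total area at most $\eta|P|$.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale the two axes so that $P$ has area $1$ and projects onto $[0,1]$. Its vertical sections then have length at most $2$. Assuming that $1/\eta$ is a large integer, we find at most $\exp(\eta^{-9})$ parts that satisfy (a) and (c) with shrinking factor $1-5\eta$ and lost area $O(\eta)$. The lemma follows by applying this with $\eta$ divided by a constant, shrinking the single-body parts further, and deleting the parts that violate (b).

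\emph{Step 1: a tiling with few horizontal ranges.}
The intervals $(\eta p,p/\eta]$ for $p=\eta^2,\eta^4,\dots,\eta^{2/\eta}$ are disjoint. Choose $p$ so that the bodies whose horizontal extent lies in this interval have total area at most $\eta$, and discard them. The other bodies are \emph{short} (extent at most $\eta p$) or \emph{long} (extent above $p/\eta$). The \emph{grid lines} $x=0,p,2p,\dots,1$ cut $P$ into \emph{columns}. Discard the short bodies whose interior meets a grid line. Their total area is at most $4\eta$.

For a long body $K$ with centroid $g$, let $\widehat K$ be the convex hull of its intersections with the grid lines. We claim that $(1-4\eta)\cdot K\subseteq\widehat K$. If $z\in(1-4\eta)\cdot K$, then $K$ contains $z+4\eta(K-g)$. By (F1), $K-g$ contains a segment through the origin that reaches a quarter of the horizontal extent of $K$ on both sides. So $K$ contains a segment through $z$ that meets a grid line on each side of $z$, and $z\in\widehat K$.

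Each polygon $\widehat K$ crosses every column that it enters from side to side, with straight upper and lower boundaries. The rest of a column therefore consists of boxes of full column width, which we call \emph{gaps}. Each remaining short body lies in a gap. The polygons $\widehat K$ and the gaps are convex \emph{tiles} that tile $P$. The \emph{span} of a tile is its projection to the $x$-axis. There are at most $p^{-2}$ spans.

Order the tiles by (F2). In this order, give them consecutive subintervals of $[0,1]$ with lengths equal to their areas. The tiles in any column are stacked according to the order. Hence a set of consecutive tiles either misses a column or fills a single box of full width in it.

\emph{Step 2: choosing a scale.}
Let $B=p^{-4}$. Let $U$ be uniform in $[0,1]$, and let $Z$ be the span of the tile whose interval contains $U$. The conditional entropies $h_t=H(Z\mid\lfloor B^tU\rfloor)$ are nonnegative, nonincreasing in $t$, and at most $2\ln(1/p)\le\eta^{-2}$. So at most $\eta^{-6}$ values of $t$ have $h_t-h_{t+1}>\eta^4$.

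Given $t$, put $\omega=B^{-t}$. Call a tile \emph{large} if its area exceeds $\omega B$, \emph{small} if its area is at most $\omega/B^2$, and \emph{medium} otherwise. A tile is medium for at most three values of $t$. We can therefore fix $1\le t\le\eta^{-7}$ such that $h_t-h_{t+1}\le\eta^4$ and the medium tiles have total area at most $\eta^2$.

Every large gap becomes a part; its area is at most $2p\le\eta$. For every large tile $\widehat K$, the body $(1-5\eta)\cdot K$ becomes a part. Cut $[0,1]$ into \emph{blocks} of length $\omega$, and each block into $B$ equal \emph{sub-blocks}. A block is \emph{free} if it overlaps the interval of no large tile. There are at most $1/(\omega B)$ large tiles, so the other blocks contain at most $2/B$ of length outside large tiles.

Let $I'$ be a sub-block of a free block $I$. The \emph{wall} of $I'$ is the set of tiles whose intervals lie inside $I'$. Let $\mu(I')$ be the probability, given $U\in I$, that $Z$ is not the span of a tile in this wall. Given $U\in I'$ instead, this event requires $U$ to lie in a medium tile or in one of two small tiles at the ends of $I'$. By Pinsker's and Jensen's inequalities, the total variation distance between the laws of $Z$ on a sub-block and on its block is at most $\sqrt{h_t-h_{t+1}}\le\eta^2$ on average. Summing over all sub-blocks of free blocks gives
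\[
\sum_{I'}|I'|\,\mu(I')\le\eta^2+\eta^2+2/B\le3\eta^2 .
\]
In each free block $I$, let $I^-$ minimize $\mu$ among the first $\eta B$ sub-blocks, and let $I^+$ minimize $\mu$ among the last $\eta B$. Then $\sum_I|I|(\mu(I^-)+\mu(I^+))\le3\eta$. A tile is \emph{retained} in $I$ if its interval lies between $I^-$ and $I^+$ and its span occurs in both of their walls. The tiles that are neither large nor retained have total area at most
\[
2/B+\eta^2+2(\eta+1/B)+3\eta=O(\eta).
\]
The four terms account for blocks that are not free, medium tiles, the first and last $\eta B+1$ sub-blocks of each free block, and missing spans. We discard the bodies belonging to these tiles.

\emph{Step 3: the walls are almost straight.}
Fix a free block $I$, and a connected component $J$ of the union of the open spans of its retained tiles. Both walls meet every column over $J$. A wall has area at most $\omega/B$, so its height within a column is at most $d=2\omega/(Bp)$.

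Let $f^-$ be the upper boundary of the wall of $I^-$ over $J$. It is affine on each column. At a grid line inside $J$, some tile of this wall spans both adjacent columns, and so contains a segment across both. On these columns $f^-$ is within $d$ above the segment. Thus $f^-$ jumps by at most $d$ at the grid line, and its slope changes by at most $2d/p$. There are fewer than $1/p$ such lines, so $f^-$ is within $D=3d/p^2$ of an affine function $\ell^-$ on all of $J$. In the same way, the lower boundary $f^+$ of the wall of $I^+$ is within $D$ of an affine function $\ell^+$. We take as a part the box
\[
Q_{I,J}=\{(x,y):x\in\overline J,\ \ell^-(x)+D\le y\le\ell^+(x)-D\},
\]
if it has positive area. It lies between the two walls, so it is covered by tiles whose intervals lie in $I$. Hence its area is at most $\omega\le\eta$, and all parts have disjoint interiors. The number of parts is at most $1/(\omega B)+1/(\omega p)\le B^{t+1}\le\exp(\eta^{-9})$.

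Finally, let $K$ belong to a tile retained in $I$ over $J$. Then $K^*=(1-4\eta)\cdot K$ lies between the two walls. Suppose that $(1-\eta)\cdot K^*$ has a point below $\ell^-+D$. Applying \eqref{e:shrink} to $\varphi=y-\ell^-(x)+D$ shows that $K^*$ lies in the strip $0\le\varphi\le6D/\eta$ over $J$. The same holds at the upper wall. Over all $I$ and $J$, these strips have total area at most
\[
\frac{12D}{\eta\omega}=\frac{72}{\eta Bp^3}=\frac{72p}{\eta}\le72\eta .
\]
Every other such $K$ satisfies $(1-5\eta)\cdot K\subseteq(1-\eta)\cdot K^*\subseteq Q_{I,J}$.
\end{proof}

\section{Lower and Upper Bounds on \mrba}\label{sec:bounds}

\subsection{Lower Bounds from a Puzzle with Two Solutions}\label{sec:lower}

We first describe the puzzle combinatorially, and then cut it from convex pieces.

\paragraph{Keys and rings.}
Take $\Gamma$, $a$ and $u$ from (F5), with $N=|\Gamma|$ large. Put $b=au$. Then $a^2=b^3=1$ and $ab=u$. Define subgroups $H_0=\langle a\rangle$, $H_1=\langle b\rangle$, $H_2=\langle u\rangle$ and $H_3=\{1\}$, with indices modulo $4$. There are $4N$ \emph{keys} $(x,i)\in\Gamma\times\mathbb Z_4$. The key $(x,i)$ has \emph{back color} $(i-1,xH_{i-1})$ and \emph{front color} $(i,xH_i)$. A \emph{ring} is a cyclic sequence of four keys in which the front color of each is the back color of the next. For $x\in\Gamma$ we have the \emph{start ring} and the \emph{goal ring}
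\[
R_1(x)=\big((x,0),(x,1),(x,2),(x,3)\big),\qquad
R_2(x)=\big((x,0),(xa,1),(xu,2),(x,3)\big).
\]
The start rings partition the keys, and so do the goal rings.

\begin{lemma}\label{l:rings}
A family of disjoint rings with exactly $N/2$ start rings misses at least $\gamma N$ keys.
\end{lemma}

\begin{proof}
A ring has the form $((x_i,i))_{i\in\mathbb Z_4}$ with $h_i=x_i^{-1}x_{i+1}\in H_i$ and $h_0h_1h_2h_3=1$. So $h_0h_1\in\langle u\rangle$. The matrices $b$, $b^2$, $a$ and $ab^2$ have lower left entry $\pm1$, which leaves $(h_0,h_1)=(1,1)$ or $(a,b)$. Hence every ring is a start ring or a goal ring.

Let $X$ be the set of $x$ with $R_1(x)$ in the family. For $x\in X$, the ring $R_2(x)$ is not in the family, as it contains $(x,0)$. So the key $(xa,1)$ is missed if $xa\notin X$, and the key $(xu,2)$ is missed if $xu\notin X$. Now apply (F5).
\end{proof}

Let $m=\lceil\log_2N\rceil$. We write each color $\chi$ as a word $\chi_1\dots\chi_m$. The next lemma, proved in the appendix, provides words with no long accidental match.

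\begin{lemma}\label{l:code}
For every $\kappa>0$ there is $\nu$ such that, for $N>32$, words over $\nu$ letters can be chosen with the following property. Suppose that $i_1<\dots<i_k$, that $j_1,\dots,j_k$ is strictly monotone, and that colors $\chi,\chi'$ satisfy $\chi_{i_t}=\chi'_{j_t}$ and $(\chi,i_t)\ne(\chi',j_t)$ for all $t$. Then $k<\kappa m$.
\end{lemma}

\paragraph{The pieces.}
We drop the bound on diameters for now and rescale at the end. The constants $\nu$, $\tau$ and $\delta$ below are fixed in Lemma~\ref{l:rigid}, with $\tau,\delta\le1/10$. As letters we use the numbers $1+j/(2\nu)$ for $1\le j\le\nu$. A color $\chi$ defines the convex function
\[
F_\chi(x)=\frac\tau m\sum_{i=1}^m\max\{0,\ x-(\chi_1+\dots+\chi_i)\},
\]
whose slope lies in $[0,\tau]$. A key with back color $\chi$ and front color $\chi'$ is the convex polygon
\begin{equation}\label{e:key}
\{(x,y):\ x,y\le3m,\quad y\ge m+F_\chi(x-m),\quad x\ge m+F_{\chi'}(y-m)\}.
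\end{equation}
It is close to the square $[m,3m]^2$. Its lower boundary is its \emph{back side}, and its left boundary is its \emph{front side}. Counted from $(m,m)$, the first $m$ edges of each of these sides are its \emph{coded edges}. The length of the $i$th coded edge exceeds the $i$th letter by at most $\tau^2$.

For a ring, place its keys as in \eqref{e:key} and turn the $i$th one counterclockwise about the origin by $i$ right angles. The rest of $[-3m,3m]^2$ consists of the central square $[-m,m]^2$ and four channels. The channel along the front side of \eqref{e:key} is
\[
\{(x,y):\ m\le y\le3m,\quad|x|\le m+F_{\chi'}(y-m)\}.
\]
Cut it along the lines $y=m+\chi'_1+\dots+\chi'_i$, for $1\le i\le m$, into $m$ thin \emph{slats} and one trapezoid of width at least $m/2$. A slat is an isosceles trapezoid with two parallel long sides and two short \emph{ends}. Cut the other channels likewise. We call the resulting dissection of $[-3m,3m]^2$ the \emph{panel} of the ring.

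Each channel is determined by the key whose front side it touches. So the $N$ start panels and the $N$ goal panels consist of the same pieces. Add plain squares of side $6m$ until each family tiles a square of side $6m\lceil\sqrt N\rceil$. Enlarge both tilings by a factor $1+\eps$, where $\eps=\delta/(500m^2)$, and shrink every piece back to its size about its centroid. This gives the table and two arrangements $\A_1,\A_2$ with clearance $\eps$. They leave area at most $\delta N/2$ uncovered.

\paragraph{Dense placements consist of rings.}
Every piece has four \emph{corners}, with angles within $\tau$ of $\pi/2$. The only other vertices are the $m$ \emph{bends} on each back or front side, with exterior angles between $\tau/(2m)$ and $\tau/m$. All edges have length at least $1$. Every point of a piece is within a bounded distance of a disc of radius $1/2$ inside that piece. Hence, in any feasible placement, a unit disc meets $O(1)$ pieces and contains $O(1)$ bends.

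Consider a feasible placement of some of the pieces on the table. A bend is \emph{good} if its key is on the table, and the disc of radius $1/2$ around it lies on the table and has uncovered area at most $\tau^2/m$. Given $\rho>0$, a slat end is \emph{seated} on a coded edge if its corners are within $\rho$ of the two endpoints of the edge, and the long sides leave these corners within angle $\rho$ of the outer normal of the edge. For small $\rho$, an end is seated on at most one edge and an edge carries at most one end, since otherwise two pieces would overlap. The following is proved in the appendix.

\begin{lemma}\label{l:seat}
For every sufficiently small $\rho>0$ there is $\tau\in(0,\rho)$ such that, for all $m\ge10$ and all words, a slat end is seated on every coded edge whose endpoints are two good bends.
\end{lemma}

Let $K$ and $K'$ be keys on the table, with the front color of $K$ equal to the back color of $K'$. The pose of $K$ prescribes a panel center, and a pose for $K'$ one quarter turn further. We say that $K'$ \emph{follows} $K$ if its pose differs from the prescribed one by a rotation of angle at most $10^{-3}$ about that center and a translation of length at most $10^{-3}m$. A ring is \emph{assembled} if each of its keys is followed by the next.

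Every polygon \eqref{e:key} contains the disc of radius $m/2$ about $(2m,2m)$. So two keys overlap if their poses differ by at most four times these tolerances. It follows that a key has at most one follower and follows at most one key. Also, a chain of four successive followers returns to its first key and forms an assembled ring. In particular, assembled rings are disjoint.

\begin{lemma}\label{l:rigid}
The constants $\nu,\tau,\delta$ can be chosen so that the following holds for large $N$. In every feasible placement of some of the pieces that leaves area at most $\delta N$ uncovered, fewer than $\gamma N$ keys are outside assembled rings.
\end{lemma}

\begin{proof}
Keys have area at least $m^2$, and keys and slats have diameter $O(m)$. So the slats seated on one side can reach at most $C_0$ sides, for an absolute constant $C_0$. Put $\kappa=1/(4C_0)$ and take $\nu$ from Lemma~\ref{l:code}. Choose a sufficiently small $\rho<1/(10\nu)$, and take $\tau$ from Lemma~\ref{l:seat}. Put $\beta=\gamma/50$.

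\emph{Most edges are joined to other edges.}
At most $\delta N/m^2$ keys are off the table. There are $O(m\sqrt N)$ bends near the boundary of the table, and $O(\delta mN/\tau^2)$ bends with too much uncovered area around them. We fix $\delta$ so small that, for large $N$, at most $\beta mN$ bends are not good.

There are $8mN$ coded edges, of which $8N$ start at a corner. By Lemma~\ref{l:seat}, all but $3\beta mN$ coded edges carry a seated end. There are exactly $8mN$ slat ends as well, so at most $3\beta mN$ ends are not seated. Call a coded edge \emph{linked} if it carries a slat with both ends seated. At most $6\beta mN$ coded edges are not linked. Hence all but $12\beta N$ front sides have at least $m/2$ linked edges.

\emph{A key with such a front side has a follower.}
Let $\Sigma$ be this side. Some side $\Sigma'$ is joined to it by at least $m/(2C_0)=2\kappa m$ slats. The two ends of a slat have equal length. So the letters of the two edges it joins differ by at most $4\rho+\tau^2<1/(2\nu)$, and are equal.

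Turn the picture so that the first edge of $\Sigma$ is horizontal. These slats are then within angle $O(\rho)$ of vertical, and all chords of $\Sigma$ and $\Sigma'$ are within angle $O(\rho)$ of horizontal. The slats all cross a horizontal band of height $3m/2$ within a range of width $3m$. A line separating two of them therefore makes an angle of at least $\arctan(1/2)$ with the horizontal. So the two slats have the same left-to-right order on $\Sigma$ and on $\Sigma'$, and the slats match the edge indices monotonically.

By Lemma~\ref{l:code}, $\Sigma$ and $\Sigma'$ have the same color, and more than $\kappa m\ge2$ of the slats join edges with equal indices. Two such slats show that the indices increase in the same direction on both sides. The two keys lie on opposite sides of the band, so $\Sigma'$ is a back side. One such slat has length $2m+O(\rho m)$, is nearly normal to both sides, and joins corresponding edges. It fixes the pose of the second key up to an angle $O(\rho)$ and a distance $O(\rho m)$ from the prescribed pose. For small $\rho$, the second key follows the first.

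Thus at most $12\beta N$ keys have no follower. A key lies in an assembled ring unless it, or one of its next three successive followers, is such a key. This excludes at most $48\beta N<\gamma N$ keys.
\end{proof}

\begin{theorem}\label{t:lower}
There is $c>0$ such that, for every sufficiently large $S$, some instance with convex polygons of diameter at most $1$ on a square table of area $S$ has $\mrba\ge cS/\log^2S$. Its start and goal both have clearance $c/\log^2S$.
\end{theorem}

\begin{proof}
In $\A_1$ all $N$ start rings are assembled. In $\A_2$ all goal rings are assembled, and hence no start ring is. A pick-n-place changes the status of at most one start ring. So every plan has a moment with exactly $N/2$ assembled start rings. By Lemmas~\ref{l:rings} and~\ref{l:rigid}, the uncovered area then exceeds $\delta N$, and the load exceeds $\delta N/2$. This is a fraction $\Omega(1/m^2)$ of the table.

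By Bertrand's postulate we can choose the prime so that $2S\le N=O(S)$. Then $m=\Theta(\log S)$. Rescale the table to area $S$. A panel then has side at most $L/\sqrt N\le1/\sqrt2$, so all pieces have diameter at most $1$.
\end{proof}

Without convexity, a much simpler puzzle needs a constant fraction of the table. The construction is in the appendix.

\begin{proposition}\label{p:hole}
For every sufficiently large $S$, some instance on a square table of area $S$ has $\mrba=\Omega(S)$, where the objects are rectangles and polygons with one hole, all of diameter at most $1$.
\end{proposition}

\subsection{A Matching Upper Bound}\label{sec:upper}

We turn the start and the goal into two hierarchies of boxes. Then we dismantle the first and build the second at the same rate, at all depths together. At every moment nearly all objects and boxes find a slot of their type in one of the two hierarchies.

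\begin{lemma}\label{l:exchange}
Let $0<\eps\le\min\{\eta_0,1/20\}$. Suppose that the objects are convex and have at most $T$ different $\eps$-types in each size class. Then there is a plan with $(n+S)^{O(1)}$ pick-n-places and maximum load $O(\eps S)+T\eps^{-O(1)}$.
\end{lemma}

\begin{proof}
If $L<\eps^{-2}$, we move all objects to the buffer and then to their goals. Otherwise, cut $\W$ into $r\times r$ square \emph{cells}, where $r=\lfloor\eps L\rfloor$. Their side is $s=L/r=\Theta(1/\eps)$. Put $\eta_k=\eps/(k+1)^2$ for $k\ge0$, so that $\sum_k\eta_k<2\eps$.

\emph{Two forests.}
We build a forest $\mathcal F_1$ from $\A_1$, and in the same way $\mathcal F_2$ from $\A_2$. Omit the objects that lie in no single cell and those of area below $1/n$. The cells are the \emph{nodes} of depth $0$. A node of depth $k$ is a box containing some objects, each shrunk by $\sigma_k=\prod_{i<k}(1-\eta_i)\ge1-2\eps$. Apply Lemma~\ref{l:bundle} to it with $\eta_k$. Its children are the objects that become parts, and the box parts that contain an object. The latter are nodes of depth $k+1$.

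A node of depth $k$ has area at most $2^{-k}s^2$, so the depth is $O(\log(nS))$. Nodes of equal depth have disjoint interiors. The objects lost at depth $k$ therefore have area $O(\eta_kS)$, and all objects missing from the forest have total area $O(\eps S)$.

\emph{Types and slots.}
The type of an object is its $\eps$-type. The type of a node of depth $k\ge1$ consists of $k$ and the $\eta_k$-type of its box, taken from Lemma~\ref{l:types} with $q=4$. All roots have one type. Each type $t$ has the weight $w(t)$ of its size class. Every child marks a region of its parent, namely its part. We call this region a \emph{slot} and give it the type of the child.

We draw a node of depth $k$, together with its slots, at scale $\lambda_k$, where
\[
\lambda_0=\frac1{1-5\eps},\qquad\lambda_k=(1-\eta_k)\lambda_{k-1}.
\]
By Lemma~\ref{l:types}, a drawn node fits in any drawn slot of its type. An object at its true size also fits in any drawn slot of its type, because $(1-\eps)\sigma_{k+1}\lambda_k\ge(1-\eps)(1-2\eps)^2\lambda_0\ge1$. For each such pair we fix one way of fitting. The table itself provides an $r'\times r'$ grid of slots for roots, where $r'=\lfloor r/\lambda_0\rfloor=(1-O(\eps))r$.

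A \emph{state} consists of a set of \emph{active} nodes from the two forests and an assignment. The \emph{items} are the active nodes and all $n$ objects. The assignment matches some items to distinct slots of their types, in active nodes or on the table. If an object is connected to a table slot through its chain of assignments, then this chain determines its pose. All other objects are in the buffer. The slots are nested and have disjoint interiors, so the poses are collision-free.

Every buffered object is an unassigned item or lies inside one. Hence the load is at most $\lambda_0^2$ times the total weight of the unassigned items. Assigning or unassigning one item takes at most $n$ pick-n-places, each between the table and the buffer. In the \emph{canonical state} of $\mathcal F_i$, exactly its nodes are active, every child is in its own slot, and every cell with both indices at most $r'$ is in the corresponding table slot.

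\emph{Phase 1: from $\A_1$ to the canonical state of $\mathcal F_1$.}
First send to the buffer all objects that are buffered in the canonical state. Their area is $O(\eps S)$. Then treat the rows of cells $r',r'-1,\dots,1$ from top to bottom. Move the objects of the row to the buffer, and then to their new poses. The new row $i$ lies above height $(i-1)\lambda_0s\ge(i-1)s$, so it avoids the rows not yet treated. One row has area $S/r=O(\eps S)$.

\emph{Phase 2: exchanging the forests.}
A \emph{group} $G$ is the set of nodes of one type in one forest. Let $w_G$ be the weight of this type, and let $d_G$ be the number of slot types that occur in nodes of $G$. For $v\in G$, define a vector $z_v$ whose entry for type $t$ is $w(t)$ times the number of slots of type $t$ in $v$. The weight of a slot is at most four times its area, so $\|z_v\|_1\le4w_G$.

Apply (F4) to the vectors $z_v$ minus their mean. This orders $G$ so that, for all $\theta\in[0,1]$ and every prefix $G'$ whose length is within $1$ of $\theta|G|$,
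\begin{equation}\label{e:prefix}
\Big\|\sum_{v\in G'}z_v-\theta\sum_{v\in G}z_v\Big\|_1=O\big((d_G+1)w_G\big).
\end{equation}
Let $\theta$ grow from $0$ to $1$. Keep active the first $\lceil(1-\theta)|G|\rceil$ nodes of each group of $\mathcal F_1$, and the first $\lfloor\theta|G|\rfloor$ nodes of each group of $\mathcal F_2$. Make the changes one node at a time. Before deactivating a node, unassign it and the items in its slots, which have total weight $O(s^2)$. A newly active node starts empty and unassigned. After each change, assign items to free slots for as long as possible. The unassigned weight is then
\begin{equation}\label{e:excess}
\sum_tw(t)\max\{0,\ \#\text{items of type }t-\#\text{slots of type }t\}.
\end{equation}

Suppose for a moment that each node of $\mathcal F_1$ were counted with multiplicity $1-\theta$, and each node of $\mathcal F_2$ with multiplicity $\theta$. Items and slots would then balance exactly, except for the objects missing from the forests and $r^2-r'^2$ roots. These have weight $O(\eps S)$. The true number of active nodes in a group differs from this count by at most $1$, and \eqref{e:prefix} controls the slots. So \eqref{e:excess} is $O(\eps S+E)$, where
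\[
E=\sum_G(d_G+1)w_G .
\]

To bound $E$, consider the groups of depth $k$ with $2^{-j}s^2<w_G\le2^{1-j}s^2$. Necessarily $k\le j$. All diameters are at most $2s$, and the diameter of a body is at least the square root of its area. So these boxes lie in $O(j+1)$ size classes and form at most $(j+1)\eta_k^{-O(1)}$ groups. By Lemma~\ref{l:bundle}(b), their children have area at least $2^{-j-1}\exp(-\eta_k^{-10})s^2$. The children therefore lie in $O((j+\eta_k^{-10})^2)$ size classes, each contributing at most $T+\eta_{k+1}^{-O(1)}$ types. Since $1/\eta_{k+1}\le(j+2)^2/\eps$, we obtain
\[
E\le Ts^2\sum_{j\ge0}2^{-j}\Big(\frac{j+2}{\eps}\Big)^{O(1)}=T\eps^{-O(1)}.
\]

\emph{Phase 3: correcting the labels.}
At $\theta=1$, the active nodes are those of $\mathcal F_2$. Each type has at least as many items as slots, so every slot is filled. For each slot in turn, exchange its occupant with the item that belongs there in the canonical state. This temporarily unassigns at most two items, adds $O(s^2)$ to the load, and leaves the assignments of earlier slots unchanged. We reach the canonical state of $\mathcal F_2$. Running Phase 1 for $\A_2$ backwards completes the plan.

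There are $(n+S)^{O(1)}$ nodes and slots, and each causes at most $(n+S)^{O(1)}$ changes of assignment. This bounds the length of the plan.
\end{proof}

\begin{theorem}\label{t:upper}
Every instance with $n$ convex objects of diameter at most $1$ on a square table of area $S\ge2$ has $\mrba=O(S/\log^2S)$. If the objects are ellipses and convex polygons with at most $q\ge3$ vertices, then $\mrba=O(S^{1-c/q})$ for an absolute constant $c>0$. Both bounds are attained by plans with $(n+S)^{O(1)}$ pick-n-places.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:types}, the second term in Lemma~\ref{l:exchange} is at most $\exp(C\eps^{-1/2})$ for some constant $C$. For $\eps=(2C/\ln S)^2$ it is at most $\sqrt S$. For ellipses and $q$-gons the term is at most $\eps^{-Cq}$, and we take $\eps=S^{-1/(Cq+1)}$. If the chosen $\eps$ is too large for Lemma~\ref{l:exchange}, then moving all objects through the buffer already meets the bound.
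\end{proof}

\section{Application to In-Place Rearrangement}\label{sec:inplace}

Real arrangements leave some room around each object, for the gripper and for pose errors. On a large table this scattered room can be collected into a strip, which then replaces the external buffer.

\begin{theorem}\label{t:inplace}
There are constants $0<c<C$ such that the following holds for convex objects of diameter at most $1$ on a square table of sufficiently large area $S$. If the start and the goal both have clearance $C/\log^2S$, then the instance can be solved with no external buffer, using $(n+S)^{O(1)}$ pick-n-places. Some instance in which both have clearance $c/\log^2S$ cannot be solved without an external buffer.
\end{theorem}

\begin{proof}
The second statement follows from Theorem~\ref{t:lower}. For the first, let $\eps=C/\log^2S\le1$, and write $K^+=(1+\eps)\cdot K$ for the objects in $\A_1$. The map $z\mapsto z/(1+\eps)$ takes $K^+$ to a translate of $K$. These translates form a feasible arrangement $\A_1'$ in $\W'=[0,L/(1+\eps)]^2$.

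Order the objects so that $K$ precedes $\widetilde K$ whenever a ray from the origin meets the interior of $K^+$ before that of $\widetilde K^+$. Such an order exists by (F2), because the projective map $(x,y)\mapsto(x/(x+y),-1/(x+y))$ preserves convexity in the open quadrant and makes these rays vertical. In this order, move each object directly to its pose in $\A_1'$. If the new pose of $K$ overlaps the old pose of another object $\widetilde K$, then some $z$ is interior to $\widetilde K^+$ while $(1+\eps)z$ is interior to $K^+$. So $\widetilde K$ has already moved, and no collision occurs. In the same way, $\A_2$ can be turned into an arrangement $\A_2'$ in $\W'$.

Theorem~\ref{t:upper} gives a plan from $\A_1'$ to $\A_2'$ on the table $\W'$ with maximum load $M=O(S/\log^2S)$. A convex object lies in a rectangle of at most twice its area with sides at most $1$. By shelf packing \cite{CGJT}, such rectangles of total area $A$ fit on shelves of width $1$ and total height at most $2A+1$. So any set of objects of total area at most $M$ fits in $O(M+1)$ unit squares.

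For large $S$, the region $\W\setminus\W'$ contains $\Omega(\eps S)$ disjoint unit squares. If $C$ is large enough, they form two trays, each able to hold any such set. We keep the buffered objects in one tray. Whenever the plan adds an object to the buffer, we move it and all buffered objects into the other tray. This carries out the plan inside $\W$. Finally, we pass from $\A_2'$ back to $\A_2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For labeled convex objects of diameter at most one on a square table of area $S$, with rotations and repeated placements allowed, the worst-case running buffer area is $\Theta(S/\log^2S)$. The clearance that guarantees an in-place solution is $\Theta(1/\log^2S)$. Both quantities are set by the number of distinguishable convex shapes. Small, thin or numerous objects do not increase them.

Several questions remain. For discs of different radii, or for rectangles, Theorem~\ref{t:upper} saves a power of $S$, but we do not know the right exponent. Our plans rotate objects and may grasp them many times. It would be useful to know whether the upper bound survives with translations only, or with $O(n)$ grasps. Finally, our results do not address the model of \cite{GFHY} in which each object is parked at most once, and only off the table.

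\section*{Appendix}

\subsection*{Types of Convex Bodies}

\begin{proof}[Proof of Lemma~\ref{l:types}]
Move each body of the size class $(i,j)$ so that its centroid is the origin and a diameter is horizontal. Its area is between half of and all of the product of its diameter and its height. Now scale $x$ by $2^i$ and $y$ by $2^{j-i}$. The image has area above $1/2$, horizontal extent at most $1$ and height at most $4$. Its diameter is therefore below $5$, and its width in every direction is at least $1/10$. By (F1), it contains the disc of radius $1/30$ about the origin.

If two images have Hausdorff distance at most $\eta/30$, then their support functions satisfy $h'\ge h-\eta/30\ge(1-\eta)h$. This gives the required containment, which persists when the common scaling is undone. The general count follows from (F3). For a $q$-gon, round the vertices of the image to a grid of spacing $\Theta(\eta)$. For an ellipse, round the semiaxes and the orientation of the image.
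\end{proof}

\subsection*{Codes and Seated Slats}

\begin{proof}[Proof of Lemma~\ref{l:code}]
Take $\nu\ge2^{15/\kappa}$, and choose all letters independently and uniformly. There are at most $(4N)^2\cdot2\cdot4^m$ choices of two colors and two index sequences. Fix one with $k\ge\kappa m$. Each of its $k$ equations compares two distinct positions, and shares a position with at most two other equations. So at least $k/3$ equations involve disjoint positions, and they all hold with probability at most $\nu^{-k/3}\le2^{-5m}$. The total failure probability is at most $32N^22^{-3m}\le32/N<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:seat}]
Let $v$ be a good bend of a key $K$. Choose coordinates with $v$ at the origin, one of its two edges horizontal, and $K$ below. We claim that for small $\tau$, two pieces have a corner within $\rho$ of $v$, such that the edges at these corners point within angle $\rho$ of the directions (right, up) for one piece and (left, up) for the other.

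Suppose not, and take counterexamples with $\tau\to0$, where $m$ and the words may vary. Only $O(1)$ pieces meet the disc of radius $1/2$ about $v$. Along a subsequence they converge, on bounded sets, to closed convex sets with nonempty, disjoint interiors. These limits cover the disc, as the uncovered area tends to $0$. The total turning at the bends of a piece is at most $2\tau$. So each limit is bounded by straight sides that meet at right angles, and its vertices are limits of corners. Near $v$, the limit of $K$ is the lower half-plane. The angles at $v$ of the other limits that contain $v$ thus sum to $\pi$.

If there are two right angles, the claim holds late in the subsequence, a contradiction. Otherwise the limit of a single piece $Y$ is the upper half-plane near $v$. Then there is a fixed $0<\zeta<1/2$ such that, late in the subsequence, only $K$ and $Y$ meet the disc of radius $\zeta$ about $v$. Since $Y$ is convex and $v$ is not in its interior, $Y$ covers at most half of this disc. The key covers a sector of angle at most $\pi-\tau/(2m)$. So the uncovered area is at least $\tau\zeta^2/(4m)$. For small $\tau$ this exceeds $\tau^2/m$, although $v$ is good. This proves the claim.

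Now let a coded edge join good bends $(0,0)$ and $(e,0)$, with the key below. Here $1\le e\le1.6$. The claim gives a piece $Y$ with a corner near $(0,0)$ opening right and up, and a piece $Y'$ with a corner near $(e,0)$ opening left and up. Each contains the triangle spanned by unit segments along its two edges at that corner. For small $\rho$, the point $(e/2,1/10)$ is interior to both triangles, so $Y=Y'$. This piece has two corners at distance less than $2$. For $m\ge10$, these must be the corners of a slat end, and this end is seated on the edge.
\end{proof}

\subsection*{$\Omega(S)$ Lower Bound for Polygons with a Hole}

\begin{proof}[Proof of Proposition~\ref{p:hole}]
Take $\Gamma$ from (F5), with $N=|\Gamma|$. We use rectangular \emph{bars} $v_x$ and $e_{x,g}$, for $x\in\Gamma$ and $g\in\{a,u\}$. They have equal areas, are pairwise noncongruent, and are all very close to a $0.8\times0.1$ rectangle. A \emph{frame} is a unit square with a hole that is the union of three rectangular \emph{beds}. One bed is horizontal and centered in the square. The other two are vertical, with centers $0.2$ to the left and right of the center. Each bed is congruent to the bar assigned to it.

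For each $x$ there are two frames. In the first, the horizontal bed is the start of $v_x$, and the vertical beds are the goals of $e_{x,a}$ and $e_{x,u}$. In the second, the horizontal bed is the goal of $v_x$, and the vertical beds are the starts of $e_{xa^{-1},a}$ and $e_{xu^{-1},u}$. The frames, together with plain unit squares, fill a square table of side $\lceil\sqrt{2N}\rceil$ and have equal start and goal poses.

We first check that a bar inside a hole occupies one of its own two beds. If all bars were exactly $0.8\times0.1$, a bar in a hole would coincide with a bed. Indeed, the centers of its inscribed discs form a segment of length $0.7$, and away from the two crossings such centers lie on the midlines of the beds. By compactness, when the shapes are close enough to this one, a bar in a hole is close to a bed. Its corners are then far from the other beds, so they lie in this bed. By convexity and equality of areas, the bar equals the bed.

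Let $X$ be the set of $x$ for which $v_x$ is in its start bed, in a frame on the table. A pick-n-place changes $|X|$ by at most $1$, so every plan has a moment with $|X|=N/2$. Suppose that $x\in X$ and $xg\notin X$. Then $v_x$ blocks the goal bed of $e_{x,g}$. If $e_{x,g}$ is in its start bed, it blocks the goal bed of $v_{xg}$. So one of $e_{x,g}$ and $v_{xg}$ is in no hole on the table. By (F5), at least $\gamma N/2$ bars are in no such hole.

Each of these bars is in the buffer, or on the table outside the outlines of all frames and plain squares. The area outside these outlines equals the number of frames and plain squares in the buffer, and each of those has area at least $1/2$. Hence the load is $\Omega(N)$. Choose $S\le N=O(S)$ and rescale the table to area $S$. All diameters are then at most $1$.
\end{proof}

\end{document}
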